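\documentclass[a4paper,11pt,DIV=11,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\drm}{\mathrm{d}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{Ran}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
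\newtheorem{remark}[theorem]{Remark}

\title{A direct proof of a sufficient criterion for stabilizability in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a criterion due to Egidi, Gallaun, Seifert and Tautenhahn: a linear
control system in a Banach space with bounded control operator is cost-uniformly open-loop
stabilizable if an uncertainty principle and an exponential dissipation estimate hold for one
bounded operator $P$. We write down a control and read off the decay from Duhamel's formula, with
no observability inequality and no iteration in time. The control acts on an arbitrarily short
interval, any positive dissipation rate suffices, and the solution decays at that rate. The 2021
preprint states the criterion with a density condition in place of the uncertainty principle used
in its proof. We show that it is false in that form. We also include a self-contained proof of the
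accompanying duality theorem and an application to Fourier multipliers.
\\[1ex]
\textsf{\textbf{Mathematics Subject Classification (2020).}} 47D06, 93D20, 93C25, 93B05, 93B07.
\\[1ex]
\textsf{\textbf{Keywords.}} Open-loop stabilizability, $C_0$-semigroups, uncertainty principle,
dissipation estimate, open mapping theorem
\end{abstract}

\section{Introduction}

Throughout, $X$ and $U$ are Banach spaces, $-A$ generates a $C_0$-semigroup $(S_t)_{t\geq0}$ on
$X$, and $B\in\cL(U,X)$. We are concerned with the system
\begin{equation}\label{eq:system}
\dot x(t)=-Ax(t)+Bu(t),\qquad t>0,\qquad x(0)=x_0\in X.
\end{equation}
The aim is to make $x$ decay exponentially by means of a control $u\in L_r((0,\infty);U)$,
$r\in[1,\infty]$, whose norm is at most a constant times $\norm{x_0}$. Egidi, Gallaun, Seifert and
Tautenhahn \cite{EGST} showed that this is possible if a single operator $P\in\cL(X)$ satisfies an
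uncertainty principle and a dissipation estimate,
\[
\norm{P'x'}\leq C\norm{B'P'x'}\quad(x'\in X'),\qquad
\norm{S_t(\id-P)}\leq M_P\euler^{-\omega_Pt}\quad(t>0),
\]
with $\omega_P>\omega_+:=\max\{\omega,0\}$, where $\norm{S_t}\leq M\euler^{\omega t}$. Their
statement \cite[Corollary~3.4]{EGST} has the condition $\ran(P)\subset\overline{\ran(PB)}$ in place
of the uncertainty principle, and their proof begins by passing from the former to the latter. This
step is not valid, and with the closure the statement is false, see Remark~\ref{rem:closure}. We
prove the criterion under the uncertainty principle, and also under the range inclusion without the
closure. All references to \cite{EGST} are to the arXiv version of August 2021, which we have not
compared with the journal version.

The criterion goes back to the Lebeau--Robbiano method for null-controllability \cite{LR}, and has
Hilbert space predecessors in \cite{HWW,LWXY}. Its proof in \cite{EGST} has three stages. One
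derives a weak observability inequality for the dual semigroup at a large time. A duality theorem,
which extends a result of \cite{TWX} and relies on a norm formula from \cite{Vieru}, then provides
controls that shrink the state by a fixed factor. Finally, infinitely many such controls are
concatenated. The recent paper \cite{MSST} on discrete graphs takes the same route. For certain
self-adjoint generators in $L_2$ there is an alternative by explicit feedbacks and quadratic
Lyapunov functions \cite{Xiang,AM}, which uses that $P$ is an orthogonal projection commuting with
the semigroup.

Our proof needs none of the three stages. In Section~\ref{sec:concepts} we observe that the
uncertainty principle forces $X=\ran(B)+\ran(\id-P)$, so that the uncontrolled trajectory can be
split as
\[
S_sx_0=Bv(s)+(\id-P)w(s),\qquad 0\leq s\leq T.
\]
In Section~\ref{sec:criterion} we apply the control $-v/T$ on $[0,T]$ and then switch it off. For
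$t\geq T$ this leaves
\[
x(t)=\frac1T\int_0^TS_{t-s}(\id-P)w(s)\,\drm s,
\]
which decays by the dissipation estimate. The only results quoted in this argument are the open
mapping theorem and its dual form. Every $T>0$ and every $\omega_P>0$ is allowed.

Several familiar ideas enter. Steering a fully actuated system to zero by cutting off its free
trajectory is folklore. The function $w$ can be regarded as an auxiliary control which is removed
afterwards, as in the fictitious control method, cf.\ \cite{CL}. Acting only on the unstable part of
a system is classical \cite{Triggiani}, and an active phase followed by free dissipation is the
basic step of \cite{LR}, see also \cite[Lemma~2.6]{Marbach}. Our contribution is to notice that the
splitting of $X$ above, which need be neither direct nor invariant, lets one such step finish the
proof.

The last two sections are not needed for the criterion. Section~\ref{sec:duality} contains a
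self-contained proof of the duality theorem \cite[Theorem~2.8]{EGST}. In
Section~\ref{sec:application} we apply the criterion to a class of Fourier multiplier semigroups on
$L_p(\R^d)$, $p\in[1,\infty)$, controlled from thick sets.

\section{Stabilizability and range conditions}\label{sec:concepts}

Solutions of \eqref{eq:system} are understood in the mild sense, that is,
\begin{equation}\label{eq:duhamel}
x(t)=S_tx_0+L_tu,\qquad L_tu:=\int_0^tS_{t-s}Bu(s)\,\drm s.
\end{equation}
For vector-valued functions, measurable means strongly measurable. We write $\norm{f}_\infty$ for
the supremum norm and put $1/\infty=0$.

\begin{definition}
Let $r\in[1,\infty]$. We say that \eqref{eq:system} is \emph{cost-uniformly open-loop stabilizable
w.r.t.\ $L_r((0,\infty);U)$} if there are $K\geq1$ and $\gamma>0$ such that each $x_0\in X$ admits
a control $u$ with
\[
\norm{u}_{L_r((0,\infty);U)}\leq K\norm{x_0}\quad\text{and}\quad
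\norm{x(t)}\leq K\euler^{-\gamma t}\norm{x_0}\quad(t\geq0).
\]
\end{definition}

We use two textbook facts about an operator $J\in\cL(Z,X)$ between Banach spaces, see
\cite[Theorems~2.11 and~4.13]{Rudin}. If $J$ is surjective, then there is $c>0$ such that
\begin{equation}\label{eq:open}
\forall x\in X\ \exists z\in Z:\quad Jz=x\quad\text{and}\quad\norm{z}\leq c\norm{x}.
\end{equation}
If $c_0>0$ and $\norm{x'}\leq c_0\norm{J'x'}$ for all $x'\in X'$, then $J$ is surjective, and
\eqref{eq:open} holds for every $c>c_0$.

\subsection{Splitting of the state space}

Given $P\in\cL(X)$, we put $Q:=\id-P$ and consider the following conditions:
\begin{gather}
\ran(P)\subset\ran(PB),\label{eq:range}\\
\exists C>0\ \forall x'\in X':\quad\norm{P'x'}\leq C\norm{B'P'x'},\label{eq:UP}\\
X=\ran(B)+\ran(Q).\label{eq:sum}
\end{gather}
The last one expresses the surjectivity of
\begin{equation}\label{eq:J}
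J\colon U\times X\to X,\qquad J(v,w):=Bv+Qw,
\end{equation}
where $U\times X$ carries the norm $\max\{\norm{v},\norm{w}\}$.

\begin{lemma}\label{lem:sum}
Each of \eqref{eq:range} and \eqref{eq:UP} implies \eqref{eq:sum}.
\end{lemma}

\begin{proof}
Assume \eqref{eq:range} and let $x\in X$. There is $v\in U$ with $P(x-Bv)=0$, and hence
$x=Bv+Q(x-Bv)$. If \eqref{eq:UP} holds, then for all $x'\in X'$
\[
\norm{x'}\leq\norm{P'x'}+\norm{Q'x'}\leq C\norm{B'(x'-Q'x')}+\norm{Q'x'}
\leq C\norm{B'x'}+(1+C\norm{B})\norm{Q'x'}.
\]
As $\norm{J'x'}=\norm{B'x'}+\norm{Q'x'}$, the operator $J$ is surjective.
\end{proof}

The displayed estimate is the usual first step of the Lebeau--Robbiano method, cf.\
\cite[(9)]{EGST}, taken here at time zero. It also shows that, under \eqref{eq:UP}, every
$c>\max\{C,1+C\norm{B}\}$ is admissible in \eqref{eq:open}.

\subsection{Splitting of trajectories}

We need to choose preimages measurably along a curve. The next lemma is an elementary weak form of
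the Bartle--Graves theorem \cite{BG}, and we give the standard argument.

\begin{lemma}\label{lem:lift}
Let $Z$ be a Banach space, let $J\in\cL(Z,X)$ satisfy \eqref{eq:open}, and let $f\colon[0,T]\to X$
be continuous. Then there is a measurable $z\colon[0,T]\to Z$ with $Jz(s)=f(s)$ for all $s$ and
$\norm{z}_\infty\leq2c\norm{f}_\infty$.
\end{lemma}

\begin{proof}
By uniform continuity there are step functions $f_0=0,f_1,f_2,\dots$ with
$\norm{f-f_n}_\infty\leq3^{-n}\norm{f}_\infty$. Applying \eqref{eq:open} to the finitely many values
of $f_n-f_{n-1}$ gives a step function $z_n$ with $Jz_n=f_n-f_{n-1}$ and
$\norm{z_n}_\infty\leq4c\,3^{-n}\norm{f}_\infty$. Take $z:=\sum_{n\geq1}z_n$.
\end{proof}

\section{The sufficient condition for stabilizability}\label{sec:criterion}

We can now prove the criterion. The operator $P$ need not be a projection, nor commute with the
semigroup.

\begin{theorem}\label{thm:main}
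Let $P\in\cL(X)$ satisfy one of the conditions \eqref{eq:range}, \eqref{eq:UP}, \eqref{eq:sum}, and
suppose that for some $M_P\geq1$ and $\omega_P>0$
\begin{equation}\label{eq:diss}
\norm{S_t(\id-P)}\leq M_P\euler^{-\omega_Pt}\qquad(t>0).
\end{equation}
Then \eqref{eq:system} is cost-uniformly open-loop stabilizable w.r.t.\ $L_r((0,\infty);U)$ for
every $r\in[1,\infty]$.

More precisely, there is $c>0$, depending only on $B$ and $P$, with the following property. Let
$T>0$ and $N:=\sup_{0\leq s\leq T}\norm{S_s}$. Then for each $x_0\in X$ there is a control $u$
vanishing on $(T,\infty)$ such that for all $r\in[1,\infty]$ and $t\geq0$
\begin{equation}\label{eq:bounds}
\norm{u}_{L_r((0,\infty);U)}\leq2cNT^{1/r-1}\norm{x_0},\qquad
\norm{x(t)}\leq N(1+2cM_P)\,\euler^{-\omega_P(t-T)}\norm{x_0}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sum} the operator $J$ in \eqref{eq:J} is surjective, so it satisfies
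\eqref{eq:open} for some $c>0$. Lemma~\ref{lem:lift} yields measurable functions
$v\colon[0,T]\to U$ and $w\colon[0,T]\to X$ with
\[
S_sx_0=Bv(s)+Qw(s)\quad(0\leq s\leq T),\qquad
\norm{v}_\infty,\ \norm{w}_\infty\leq2cN\norm{x_0}.
\]
Put $u:=-v/T$ on $[0,T]$ and $u:=0$ on $(T,\infty)$. The first bound in \eqref{eq:bounds} is
immediate. Let $t\geq0$ and $\tau:=\min\{t,T\}$. Since $S_{t-s}Bv(s)=S_tx_0-S_{t-s}Qw(s)$ for
$0\leq s\leq\tau$, formula \eqref{eq:duhamel} becomes
\[
x(t)=\Bigl(1-\frac{\tau}{T}\Bigr)S_tx_0+\frac1T\int_0^\tau S_{t-s}Qw(s)\,\drm s.
\]
The first term vanishes for $t\geq T$, and for $t\leq T$ its norm is at most
$N\norm{x_0}\leq N\euler^{-\omega_P(t-T)}\norm{x_0}$. By \eqref{eq:diss}, the second term has norm
at most $M_P\euler^{-\omega_P(t-T)}\norm{w}_\infty$. This proves \eqref{eq:bounds}.
\end{proof}

\begin{remark}
In \cite[Corollary~3.4]{EGST} it is assumed that $\omega_P>\omega_+$. The controls constructed
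there act on all of $(0,\infty)$, and the estimates given in the proof lead to a decay rate of at
most $(\omega_P-\omega_+)/2$. The rate $\omega_P$ in \eqref{eq:bounds} cannot be improved in
general, as $B=0$, $P=0$, $S_t=\euler^{-\omega_Pt}\id$ shows.
\end{remark}

\begin{remark}\label{rem:closure}
Condition \eqref{eq:range} cannot be relaxed to $\ran(P)\subset\overline{\ran(PB)}$, the hypothesis
printed in \cite[Corollary~3.4]{EGST}. Let $X=U=\ell_2$, $S_t=\euler^t\id$, $P=\id$ and
$Bv=(v_n/n)_{n\geq1}$. Then $\ran(PB)$ is dense, and \eqref{eq:diss} holds for every $\omega_P$.
For $u\in L_r((0,\infty);U)$, $r\in[1,\infty]$, we have
\[
\euler^{-t}x(t)=x_0+B\int_0^t\euler^{-s}u(s)\,\drm s,
\]
and the integral converges as $t\to\infty$ by H\"older's inequality. So if $x$ is bounded, then
\begin{equation}\label{eq:necessary}
x_0=-B\int_0^\infty\euler^{-s}u(s)\,\drm s\in\ran(B).
\end{equation}
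Thus no control keeps the solution starting at $x_0=(1/n)_{n\geq1}\notin\ran(B)$ bounded. The
closure does no harm if $\ran(PB)$ is closed, for instance if $P$ has finite rank.
\end{remark}

\begin{remark}
If $X$ and $U$ are Hilbert spaces, then the surjection $J$ has a bounded linear right inverse
$x\mapsto(R_1x,R_2x)$. Lemma~\ref{lem:lift} is then unnecessary, and one can take
$u(s)=-T^{-1}R_1S_sx_0$ on $[0,T]$. In general Banach spaces a nonlinear choice cannot be avoided.
Indeed, in the example of Remark~\ref{rem:closure} take instead $U=\ell_1$ and a quotient map
$B\colon\ell_1\to\ell_2$. Then Theorem~\ref{thm:main} applies. If stabilizing controls were given by
a bounded linear map $X\to L_r((0,\infty);U)$, then $B$ would have a bounded linear right inverse by
\eqref{eq:necessary}. This is impossible, because $\ell_1$ contains no copy of $\ell_2$.
\end{remark}

\section{Weak observability inequalities}\label{sec:duality}

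The duality theorem \cite[Theorem~2.8]{EGST} was not used above, but it is of independent interest,
and we give a self-contained proof. The mechanism is Hahn--Banach separation, as in \cite{EGST}. We
apply it to one initial value at a time, and we prove the norm formula \eqref{eq:norm}, for which
\cite{EGST} refers to \cite[Theorem~2.1]{Vieru}.

Fix $T>0$. For $x'\in X'$ and $t\in[0,T]$ put
\[
g_{x'}(t):=\norm{B'S_t'x'}=\sup_{v\in U,\ \norm{v}\leq1}h_v(t),\qquad
h_v(t):=\re\langle S_tBv,x'\rangle.
\]
Each $h_v$ is continuous, so the bounded function $g_{x'}$ is lower semicontinuous. In particular it
is measurable, and its essential supremum equals its supremum.

\begin{theorem}\label{thm:duality}
Let $C,\alpha\geq0$ and $r,r'\in[1,\infty]$ with $1/r+1/r'=1$. The following are equivalent.
\begin{enumerate}[(a)]
\item For all $x\in X\setminus\{0\}$ and $\epsilon>0$ there is $u\in L_r((0,T);U)$ such that
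\[
\norm{u}_{L_r}\leq C\norm{x}\quad\text{and}\quad\norm{S_Tx+L_Tu}<(\alpha+\epsilon)\norm{x}.
\]
\item Every $x'\in X'$ satisfies $\norm{S_T'x'}\leq C\norm{g_{x'}}_{L_{r'}(0,T)}+\alpha\norm{x'}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that for all $x'\in X'$
\begin{equation}\label{eq:norm}
\sup_{\norm{u}_{L_r}\leq1}\re\langle L_Tu,x'\rangle=\norm{g_{x'}}_{L_{r'}}.
\end{equation}
Since $\re\langle L_Tu,x'\rangle=\int_0^Th_{u(T-t)}(t)\,\drm t$, H\"older's inequality gives
``$\leq$''. As $C([0,T])$ is separable, so is its subset $\{h_v:\norm{v}\leq1\}$. Hence
$g_{x'}=\sup_nh_{v_n}$ for a sequence $(v_n)$ in the unit ball of $U$. Given $\delta>0$, let
$v(t):=v_n$ for the least $n$ with $h_{v_n}(t)>g_{x'}(t)-\delta$. This function is measurable. If
$\varphi\geq0$ and $\norm{\varphi}_{L_r(0,T)}\leq1$, then $u(T-t):=\varphi(t)v(t)$ satisfies
$\norm{u}_{L_r}\leq1$ and
\[
\re\langle L_Tu,x'\rangle\geq\int_0^T\varphi(t)\bigl(g_{x'}(t)-\delta\bigr)\,\drm t.
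\]
Letting $\delta\to0$ and taking the supremum over $\varphi$ gives ``$\geq$''.

By scaling, it suffices to consider $\norm{x}=1$ in (a). If (a) holds, then \eqref{eq:norm} gives
$\re\langle S_Tx,x'\rangle\leq(\alpha+\epsilon)\norm{x'}+C\norm{g_{x'}}_{L_{r'}}$ for all such $x$
and all $\epsilon>0$, and (b) follows. If (a) fails for a unit vector $x$ and some $\epsilon>0$,
then the convex set $\{S_Tx+L_Tu:\norm{u}_{L_r}\leq C\}$ misses the open ball of radius
$\alpha+\epsilon$ about $0$. By the Hahn--Banach theorem there is a unit vector $x'\in X'$ with
$\re\langle S_Tx+L_Tu,x'\rangle\geq\alpha+\epsilon$ whenever $\norm{u}_{L_r}\leq C$. Taking the
infimum over $u$ and using \eqref{eq:norm}, we get
$\norm{S_T'x'}-C\norm{g_{x'}}_{L_{r'}}\geq\alpha+\epsilon$. Thus (b) fails.
\end{proof}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:main}, weak observability is now a consequence of
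stabilizability. Using controls supported in $[0,1]$, we obtain (a), and hence (b), for all $T\geq1$
with $C=2cN$ and $\alpha=N(1+2cM_P)\euler^{-\omega_P(T-1)}$, where
$N=\sup_{0\leq s\leq1}\norm{S_s}$.
\end{remark}

\section{Application: Fourier multipliers and thick sets}\label{sec:application}

Let $p\in[1,\infty)$ and let $\F$ be the Fourier transformation on $\R^d$. Let $a\colon\R^d\to\C$
be continuous, and smooth with polynomially bounded derivatives outside some ball. We assume that
\[
\re a(\xi)\geq\kappa\abs{\xi}^\sigma-\nu\qquad(\xi\in\R^d)
\]
for some $\kappa,\sigma>0$ and $\nu\in\R$, and that the multipliers
$S_t=\F^{-1}\euler^{-ta}\F$ define a $C_0$-semigroup on $X=L_p(\R^d)$. This covers the fractional
powers of elliptic operators treated in \cite[Section~4]{EGST}.

\begin{definition}
A measurable set $E\subset\R^d$ is \emph{thick} if there are $\rho,\ell>0$ such that
$\abs{E\cap(y+(0,\ell)^d)}\geq\rho\ell^d$ for all $y\in\R^d$.
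\end{definition}

\begin{proposition}[Logvinenko--Sereda, see \cite{Kov}]\label{prop:LS}
For every thick set $E$, $q\in[1,\infty]$ and $\lambda>0$ there is $C>0$ such that
$\norm{f}_{L_q(\R^d)}\leq C\norm{f}_{L_q(E)}$ whenever $f\in L_q(\R^d)$ and
$\supp\F f\subset[-\lambda,\lambda]^d$.
\end{proposition}

\begin{corollary}
In the above setting let $E$ be thick, $U=L_p(E)$, and let $B$ be extension by zero. Then for all
$T,\gamma>0$ there is $K\geq1$ such that each $x_0\in L_p(\R^d)$ admits a control $u$ vanishing on
$(T,\infty)$ with $\norm{u}_\infty\leq K\norm{x_0}$ and
$\norm{x(t)}\leq K\euler^{-\gamma t}\norm{x_0}$ for all $t\geq0$.
\end{corollary}

\begin{proof}
Choose $R\geq1$ so large that, on $\{\abs{\xi}>R\}$, the symbol $a$ is smooth with polynomially
bounded derivatives and $\re a(\xi)\geq\gamma+\kappa\abs{\xi}^\sigma/2$. Let
$\chi\in C_{\mathrm c}^\infty(\R^d)$ be even and equal to $1$ on $\{\abs{\xi}\leq R+1\}$, and put
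$Pf:=(\F^{-1}\chi)*f$. Then $P'$ is convolution with the same kernel on $L_{p'}(\R^d)$, and $B'$ is
restriction to $E$. Hence Proposition~\ref{prop:LS} gives \eqref{eq:UP}.

The operator $S_t(\id-P)$ has the symbol $m_t:=(1-\chi)\euler^{-ta}$. For $t,\abs{\xi}\geq1$ we have
$2t\abs{\xi}^\sigma\geq t+\abs{\xi}^\sigma$. So there are $k,K_1\geq0$ such that
\[
\abs{\partial^\beta m_t(\xi)}\leq
K_1\euler^{-\gamma t}\cdot t^d\euler^{-\kappa t/4}\cdot
(1+\abs{\xi})^k\euler^{-\kappa\abs{\xi}^\sigma/4}
\qquad(t\geq1,\ \abs{\beta}\leq d,\ \xi\in\R^d).
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
$\norm{\F^{-1}m_t}_{L_1}\leq K_2\norm{m_t}_{H^d}\leq K_3\euler^{-\gamma t}$ for $t\geq1$. Young's
inequality and the boundedness of $(S_t)_{0\leq t\leq1}$ now give \eqref{eq:diss} with
$\omega_P=\gamma$, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
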